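# Estimating Functionals of a d-Stage Source on m Bins Given Fewer Than m Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—A source emits words of $d$ letters, with at most $m$ possible words. We consider functionals of its distribution that are 1-Lipschitz in $\ell_1$ and have the symmetry of the chain rule for entropy: each letter may be relabeled in a way that depends on the preceding letters. For fixed $d\ge2$, large $m$, and $N\le m$ independent words, we show that the minimax error for the worst alphabet sizes and the worst such functional has exact order $\min\{1,(m/NL)^{1/3}\}$, where $L$ is the $(d-1)$-fold iterated logarithm of $m$. For $d=2$ we find the order for every pair of alphabet sizes.**

***Index Terms*—Approximation theory, chain rule, entropy, invariance, minimax estimation, multilevel Monte Carlo.**

Paninski [1] proved that the entropy on $m$ bins can be estimated consistently from $N$ samples even when $N/m\to0$, provided the ratio decays slowly enough. He also showed that some other functionals cannot be estimated this cheaply. The threshold for entropy is now known to be $m/\log m$ [2]–[4]. The same threshold governs the class of Lipschitz functionals that ignore the labels of the bins: for $m/\log m\le N\le m$, the worst minimax error in this class has order $(m/(N\log m))^{1/2}$ [5], [6].

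Bins are often words, and quantities defined by conditioning do not ignore their labels entirely. The terms $H(X_1),H(X_2|X_1),\ldots$ of the chain rule are preserved by *causal* relabelings, in which the permutation applied to each letter may depend on the earlier letters. This correspondence determines how much of Paninski's phenomenon follows from that symmetry alone.

Applying [5] to the last letter, separately for each prefix, saves only the logarithm of the last alphabet size. Other related work treats several populations on a common alphabet [7], populations of coins [8], and likelihood methods modulo a group [9]. We know of no earlier minimax rate for causal relabelings.

Regard the bins as the leaves of a tree of height $d$. Each node at height $j$ has $n_j\ge1$ children and $k_j=n_1\cdots n_j$ leaves, with $k_0=1$. Thus $n_1$ is the alphabet size of the last letter. The causal relabelings form the automorphism group $G$ of the tree. Put
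$$\rho(p,p')=\min_{\gamma\in G}\|p-\gamma p'\|_1,$$
and call $F$ *admissible* if $|F(p)-F(p')|\le\rho(p,p')$. One example is the distance to any $G$-invariant model. Another is the best success probability of a code that must describe each letter on arrival with a prescribed number of bits.

For $n=(n_1,\ldots,n_d)$ and $N$ independent samples from $p$, define
$$R(n,N)=\sup_{F\text{ admissible}}\inf_{\hat F}\sup_pE|\hat F-F(p)|,\qquad R^*(n,N)=\inf_{\hat p}\sup_pE\rho(\hat p,p).$$
Plugging in $\hat p$ gives $R\le R^*$. Logarithms are natural, and $\log^{(j)}$ and $\exp^{(j)}$ denote $j$-fold iterates. Implied constants depend at most on $d$.

*Theorem 1:* Fix $d\ge2$. For all sufficiently large $m$ and all $1\le N\le m$,
$$\max_{n:\,k_d\le m}R(n,N)\asymp\max_{n:\,k_d\le m}R^*(n,N)\asymp\min\left\{1,\left(\frac{m}{N\log^{(d-1)}m}\right)^{1/3}\right\}.$$

The second letter changes the exponent from $1/2$ to $1/3$. Each further letter replaces the saving by its logarithm.

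*Corollary 2:* Fix $d\ge2$ and let $m_N\to\infty$. Admissible functionals can be estimated consistently, uniformly over functionals, distributions, and trees with at most $m_N$ leaves, if and only if $N\log^{(d-1)}(m_N)/m_N\to\infty$.

So $o(m)$ samples suffice at every fixed word length. Already for three letters, however, the threshold is $m/\log\log m$. For two letters we can treat each tree separately.

*Proposition 3:* Let $d=2$, $n_2=a$, $n_1=b$, and let $m=ab$ be sufficiently large. For $1\le N\le m$, put $\theta=m/N$. Then, with $1/0=\infty$,
$$R\asymp R^*\asymp\min\left\{1,\ \Big(\frac{\theta}{\log b}\Big)^{1/2},\ \Big(\frac{b\theta}{\log a}\Big)^{1/2},\ \Big(\frac{\theta}{\log a}\Big)^{1/3}\right\}.$$

At $N=m$, the cube root governs the whole range $(\log m)^{1/3}\le b\le\exp((\log m)^{2/3})$.

As in [1], the upper bounds rest on expansions in the Poisson functions $e^{-t}t^j/j!$. We need expansions that can be multiplied across bins, and we obtain them from deconvolution kernels [10]. The cube root comes from combining these with multilevel Monte Carlo [11]. The lower bounds use oscillating priors of the kind familiar in deconvolution [12]. In Theorem 1 we also spend part of the probability on marks that make all branches of the tree distinct. Our nets and packings of monotone vectors follow Birgé [13].

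We work with independent Poisson counts whose means $t_i$ we call *intensities*, and we allow ourselves five independent such samples. The reduction to $N$ words comes later.

A function is *band-limited to $\sigma$* if it is bounded on the real line and entire of exponential type at most $\sigma$. For integrable functions, this means that the Fourier transform vanishes outside $[-\sigma,\sigma]$. Bernstein's inequality [14, Ch. 11] states that then $\|f'\|\le\sigma\|f\|$, in $L^1$ and in $L^\infty$. Throughout, $Z$ has a fixed even Schwartz probability density band-limited to 1, and subscripted $Z$'s are independent copies.

We first prove five lemmas, three for the upper bounds and two for the lower bounds.

*Lemma 4 (Exact Poisson Expansions):* Let $f$ be real, even, and band-limited to $\sigma$.

(a) There are numbers $|\alpha_j|\le e^{\sigma^2/4}\|f\|_\infty$ such that $\sum_j\alpha_je^{-t}t^j/j!=f(\sqrt t)$ for all $t\ge0$.

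(b) If $f$ is the density of a random variable $V$, there are signed measures $\nu_j$, of total variation at most $e^{\sigma^2/4}$, such that $\sum_j\nu_je^{-t}t^j/j!$ is the law of $|\sqrt t+V|$ for all $t\ge0$.

*Proof:* Let $\Gamma_j$ have the gamma law with shape $j+1/2$ and scale 1. Let $X$ be independent and Poisson with mean $t$. The Laplace transform of $\Gamma_X$ is $(1+u)^{-1/2}e^{-tu/(1+u)}$. Hence $\sqrt{\Gamma_X}$ has the law of $|\sqrt t+W|$, where $W$ is centered normal with variance $1/2$.

Set
$$\tilde f=\sum_{k\ge0}\frac{(-1/4)^k}{k!}f^{(2k)}.$$
This function is even, and Bernstein's inequality gives $\|\tilde f\|\le e^{\sigma^2/4}\|f\|$ in either norm. By Taylor expansion, convolution with the law of $W$ acts as $\sum_k4^{-k}(d/ds)^{2k}/k!$. All these series converge absolutely, so $E\tilde f(s+W)=f(s)$.

For (a), take $\alpha_j=E\tilde f(\sqrt{\Gamma_j})$. For (b), convolve the law of $\sqrt{\Gamma_j}$ with $\tilde f$ and take the image under $s\mapsto|s|$. Evenness makes the lost sign of $\sqrt t+W$ irrelevant. □

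A *virtual estimator* is a rule that turns the counts into a signed measure whose expectation is a probability measure for every $t$. Its *output* is a hypothetical draw from that probability measure. Its *cost* is the logarithm of the supremum of the total variation of the signed measure.

By Lemma 4(b), the output $|\sqrt{t_i}+\sqrt x\,Z|$ is available at cost at most $1/(4x)$. We call this *reading bin $i$ at resolution $x$*.

Virtual estimators may be run in parallel on distinct bins. They may also be run in sequence on independent samples, with later choices depending on earlier outputs and on auxiliary randomness. In both cases we multiply the signed kernels. Expectations factor by independence, and worst-case costs add. We may therefore analyze the outputs as ordinary random variables.

From here through Lemma 6, let $c,\epsilon\in(0,1]$ and
$$K=\frac1{c\epsilon^3}.$$
For a block of intensities $t$, write $T=\sum_it_i$ and $S_t(x)=\#\{i:t_i>x\}$ for $x>0$. The *sorted distance* between two blocks is their least $\ell_1$ distance over permutations of the bins. It equals $\|S_t-S_{t'}\|_1$.

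*Lemma 5 (Cost Independent of Block Size):* For a block of any number $b$ of bins, there is a virtual estimator of cost $O(K)$, using at most three samples, whose output satisfies
$$E\|\hat S-S_t\|_1\lesssim\epsilon(T+bc).$$

*Proof:* Let $J=\lceil\log_2(1/\epsilon)\rceil$. For integers $l\le J$, put
$$v_l=\min\{2^{-l},2^{-l/10}\},\qquad q_l=\lceil\epsilon^{-2}v_l(J-l+1)^4\rceil.$$
Then
$$\sum_{l\le J}\sqrt{v_l/q_l}\lesssim\epsilon,\qquad\sum_{l\le J}4^lq_l\lesssim\epsilon^{-3}.\tag{1}$$

Given a scale $\tau\ge c$, let $x_l=4^{-l}\tau$ and define
$$\xi_{i,J+1}=\sqrt{t_i},\qquad\xi_{i,l}=|\xi_{i,l+1}+\sqrt{x_l}\,Z_{i,l}|,\qquad Y_{i,l}=\xi_{i,l}^2+x_l.$$
The variable $\xi_{i,l}$ has the law of $|\sqrt{t_i}+V|$, where $V$ has an even density band-limited to $x_l^{-1/2}$. Lower levels are obtained from it by randomization. So all $Y_{i,j}$ with $j\le l$ are jointly available at cost $1/(4x_l)$. By (1), obtaining them for $q_l$ bins at each level $l$ costs $O(K)$. A bin requested several times is read only once, at the highest level needed.

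In the error calculations we measure intensities in units of $\tau$. Then $\zeta_{i,l}=|\sqrt{Y_{i,l}}-\sqrt{t_i}|$ is $O(2^{-l})$ in every fixed $L^p$ norm with $p<\infty$. In particular,
$$\sum_iE|Y_{i,J}-t_i|\lesssim\epsilon(T+b).\tag{2}$$

Let $w(x)=x^{1/2}+x^{21/20}$, so that $\int_0^\infty dx/w(x)<\infty$. By Cauchy–Schwarz, the average $\bar U$ of $q$ independent copies of a random function $U$ satisfies
$$E\|\bar U-EU\|_1\lesssim\Big(q^{-1}E\int U^2w\Big)^{1/2}.\tag{3}$$
We apply this conditionally on the array $Y$.

*Small blocks: $b\le\epsilon^{-3}$.* Take $\tau=c$. From the first sample, read every bin at resolution $c$, at cost $O(K)$. In our units this gives $V_i=1+(\sqrt{t_i}+Z_i)^2$. We have $EV_i\lesssim1+t_i$. Since $1+t_i\le2V_i(1+Z_i^2)$, we also have $EV_i^{-1}\lesssim(1+t_i)^{-1}$.

The second sample supplies $Y$. Start with $\sum_i1_{[0,Y_{i,0})}$, which costs $O(K)$. For each $1\le l\le J$, draw $q_l$ bins independently with probabilities $\pi_i=V_i/\sum_jV_j$, and add the average of $U_{i,l}/\pi_i$, where
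$$U_{i,l}=1_{[0,Y_{i,l})}-1_{[0,Y_{i,l-1})}.$$
The conditional mean of the result is $\sum_i1_{[0,Y_{i,J})}$, whose error is bounded by (2).

The moment bounds on $\zeta$ and the inequality $w(x)\le2(1+x)^{3/2}$ give $E\int U_{i,l}^2w\lesssim v_l(1+t_i)^2$. By (3) and Cauchy–Schwarz, the sampling error at level $l$ is at most a constant times
$$q_l^{-1/2}\Big(\sum_iEV_i\Big)^{1/2}\Big(\sum_iv_l(1+t_i)^2EV_i^{-1}\Big)^{1/2}\lesssim(T+b)\sqrt{v_l/q_l}.$$
Summing with (1) finishes this case.

*Large blocks: $b>\epsilon^{-3}$.* Return for the moment to the original units. Read the total count of the first sample at resolution $\epsilon^2bc$ and square the result. At cost $O(K)$, this gives $\hat T$ with
$$E|\hat T-T|\lesssim\epsilon(T+bc).$$
Take $\tau=c+\hat T/b$, and use the levels from $l_0=-\lceil\log_4b\rceil$ to $J$. Over these levels, $q=\max_lq_l\lesssim\epsilon^{-2}b^{1/15}$.

We next obtain $q$ independent bins with law $t_i/T$, although the block may contain fewer than $q$ observations. Apply Lemma 4(a) to
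$$f(s)=\Big(1-\Big(\frac{\sin\omega s}{\omega s}\Big)^8\Big)^q,\qquad\omega^2=\frac{q^{1/4}}{\epsilon bc}.$$
This function takes values in $[0,1]$ and is band-limited to $8q\omega$. Since $f(\sqrt T)=O(T^q)$ near zero, $\alpha_j=0$ for $j<q$.

Suppose the second sample has $X$ observations in the block. With signed weight $\alpha_X$, return $q$ of them, chosen at random without replacement. With weight $1-\alpha_X$, declare failure. In expectation, this returns the desired draws with probability $f(\sqrt T)$ and fails otherwise. The cost is $O(1+q^2\omega^2)=O(K)$, because
$$q^{9/4}\lesssim\epsilon^{-9/2}b^{3/20}\le\epsilon^{-2}b.$$
On failure we output zero. This contributes an expected error of
$$T(1-f(\sqrt T))\le T\min\{1,q(\omega^2T)^{-4}\}\le\epsilon bc.$$

Otherwise, the third sample supplies $Y$. Put $\phi_y=y^{-1}1_{[0,y)}$, so that $S_t=\sum_{t_i>0}t_i\phi_{t_i}$. Define
$$U_{i,l_0}=\phi_{Y_{i,l_0}},\qquad U_{i,l}=\phi_{Y_{i,l}}-\phi_{Y_{i,l-1}}\quad(l>l_0).$$
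Average $U_{i,l}$ over the first $q_l$ draws, and let $\hat u$ be the sum of these averages. Output $\hat S=\hat T\hat u/\max\{1,\|\hat u\|_1\}$. Its error is at most
$$|\hat T-T|+2T\|\hat u-S_t/T\|_1.$$
If $T>2b\tau$, the error is also at most $T+\hat T\le3|\hat T-T|$. So we may assume $T\le2b\tau$, and we pass again to units of $\tau$.

Since $t\|\phi_y-\phi_t\|_1\le2|y-t|$, the conditional mean of $\hat u$ is controlled by (2). For the sampling error, we claim that
$$t_iE\int(\phi_{Y_{i,l}}-\phi_{t_i})^2w\lesssim(1+t_i)v_l.\tag{4}$$
Drop the subscripts. Let $y_-\le y_+$ be the two numbers $t,Y$, and put $\delta=1-y_-/y_+$. Then $\delta\le\min\{1,2\zeta/\sqrt{y_+}\}$. Splitting the integral at $y_-$ gives
$$\int(\phi_Y-\phi_t)^2w\le2\delta\big(y_-^{-1/2}+y_+^{1/20}\big).$$
For $l\ge0$, use $Y\ge4^{-l}$ to get
$$t\delta y_-^{-1/2}\le2\zeta\sqrt{t/Y}\le2\zeta(1+2^l\zeta),\qquad t\delta y_+^{1/20}\le2\zeta(1+t).$$
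For $l<0$, use $Y\ge1$ to get
$$ty_-^{-1/2}\le\sqrt t+t,\qquad\delta y_+^{1/20}\le(2\zeta)^{1/10}.$$
Taking expectations proves (4).

At level $l_0$ we have $Y\ge1$ and $EY\lesssim b$, so $E\int\phi_Y^2w\lesssim b^{1/20}\lesssim v_{l_0}$. Together with (4) and $v_{l-1}\le2v_l$, this shows that a drawn bin has $E\int U_{i,l}^2w\lesssim v_l(T+b)/T$ at every level. By (1) and (3), $T$ times the total sampling error is $O(\epsilon(T+b))$. In the original units this is $O(\epsilon(T+b\tau))$, and $E(b\tau)\lesssim T+bc$. □

When many blocks may be permuted, averaging turns virtual estimators into an actual one.

*Lemma 6 (Pooling):* Consider $a$ blocks of $k$ bins each. There is an absolute constant $C\ge1$ for which the following holds. Suppose that either

(i) blocks are compared in $\ell_1$, and $\log a\ge Ck\epsilon K$; or

(ii) blocks are compared in sorted distance, and $\log a\ge C(K+\epsilon^{-1}\log k)$.

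Then an estimator based on five samples has expected total error $O(\epsilon(\sum_it_i+akc))$, under the best matching of estimated blocks to true blocks.

*Proof:* Let $M=k/\epsilon^2$. We first construct a finite set $\mathcal N$ of nonnegative vectors of mass at most $2M$. It will approximate every block of mass $T\le2M$ within $O(\epsilon(T+kc))$.

In case (i), round down to multiples of $\epsilon c$. This gives $|\mathcal N|\le(e(2K+1))^k$.

In case (ii), sort the entries in decreasing order and group their indices by the intervals $[(1+\epsilon)^j,(1+\epsilon)^{j+1})$. Lower each entry to the last entry of its group. This reduces each $S_t(x)$ by at most $\epsilon S_t(x)$. Then round the values down to $\{0\}\cup\{\epsilon c(1+\epsilon)^j:j\ge0\}$. There are $O(\epsilon^{-1}\log(2kK))$ groups and possible values. Counting monotone sequences gives $\log|\mathcal N|\lesssim\epsilon^{-1}\log(2kK)$.

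For the virtual estimator in case (i), read every bin at resolution $c\epsilon^2$ and square. This has cost at most $k\epsilon K/4$ and expected error $O(\epsilon(T+kc))$. In case (ii), use Lemma 5. In both cases, round the output to the nearest member of $\mathcal N$. The error bound persists when $T\le2M$, and otherwise the error is at most $2T$.

Let $\Lambda\ge1$ be the exponential of the cost. Since $\epsilon\ge K^{-1/3}$, either hypothesis, with $C$ large, implies
$$a\ge K^2\Lambda^2|\mathcal N|.\tag{5}$$

Call a block *heavy* if its total count in the fourth sample exceeds $M$, and *light* otherwise. Estimate heavy blocks by their counts in the fifth sample. This contributes at most $\sqrt{kT}\min\{1,T/M\}\le\epsilon T$ per block. A block with $T>2M$ is light with probability at most $4/T$, so its virtual error contributes at most $8\le4\epsilon T$.

Condition on the set of light blocks. Let $z$ be the histogram on $\mathcal N$ of their independent hypothetical outputs. Let $\tilde z$ be the sum of their signed measures, which is observable. These vectors have the same mean, so independence across blocks and Cauchy–Schwarz give
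$$E\|\tilde z-z\|_1\le2\Lambda\sqrt{a|\mathcal N|}.$$
Choose an integer histogram with the correct total that is nearest to $\tilde z$, and assign its members to the light blocks arbitrarily. It lies within $2\|\tilde z-z\|_1$ of $z$. Each unmatched block adds error at most $4M$. By (5), the expected additional error is $O(Ma/K)=O(\epsilon akc)$. □

*Lemma 7 (A Hidden Bit):* Let $\sigma\ge1$ and $h=\pi/\sigma$. Let $g$ be a Schwartz probability density band-limited to $\sigma/2$. For $\beta\in\{0,1\}$, let $\mu_\beta$ put mass $2hg(jh)$ at $jh$ for each integer $j\equiv\beta\pmod2$. Both are probability measures with the same moments as $g$. The two laws of a Poisson count with intensity $s^2$, $s\sim\mu_\beta$, differ by $O(e^{-\sigma^2/32})$ in total variation.

*Proof:* For polynomial or Schwartz $u$, Poisson summation gives
$$\int u\,d\mu_\beta=\sum_{r\in\mathbb Z}(-1)^{r\beta}\int g(s)u(s)e^{ir\sigma s}\,ds.$$
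For polynomials only $r=0$ contributes, which proves the first assertion.

Now take $u_j(s)=e^{-s^2}s^{2j}/j!$, and move the $r$th integral to the line $\operatorname{Im}s=y=r\sigma/8$. On this line, $\sum_j|u_j(s)|=e^{2y^2}$. Taylor expansion and Bernstein's inequality give $\|g(\cdot+iy)\|_1\le e^{\sigma|y|/2}$. The absolute values of the $r$th integrals therefore sum over $j$ to at most
$$e^{-r\sigma y+\sigma|y|/2+2y^2}\le e^{-r^2\sigma^2/32}.$$
Sum over odd $r$. □

Two laws within $\eta<1$ in total variation share a common component of weight $1-\eta$. Data depending on a bit through such laws can therefore be simulated from a channel that *reveals* the bit with probability $\eta$ and otherwise erases it. We combine this fact with the usual reduction to testing.

*Lemma 8 (Reduction to Testing):* Let $N\ge20$, $T_0\ge4N$, and $0<\Delta\le T_0$. Suppose a random sign and a random intensity vector $t$ are such that the sign cannot be guessed from one Poisson sample with probability above $0.6$. Suppose also that there is a set of *typical* outcomes, of probability at least $0.9$, on which $|\sum_it_i-T_0|\le\Delta/4$. If typical vectors of opposite signs satisfy $\rho(t,t')\ge\Delta$, then $R(n,N)\ge\Delta/(50T_0)$.

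*Proof:* After normalization, typical vectors of opposite signs are at distance at least $0.4\Delta/T_0$. Let $F$ be the $\rho$-distance to the normalized typical vectors of negative sign. This functional is admissible.

Suppose an estimator of $F$ has mean error at most $\Delta/(50T_0)$ for every $p$. For typical $t$, the Poisson sample has at least $N$ observations with probability at least $0.9$. Apply the estimator to $N$ of them and threshold at $0.2\Delta/T_0$. By Markov's inequality, this recovers the sign with overall probability at least $0.9^3>0.6$, a contradiction. □

*Proof (Theorem 1):* We begin with the upper bound on $R^*$. Put $L=\log^{(d-1)}m$. If $k_d<\sqrt m$, the empirical distribution has error at most $\sqrt{k_d/N}$, which suffices. Otherwise $\log^{(d-1)}k_d\ge L/2$.

Set $c=N/(10m)$ and $t=ck_dp$. The $N$ words supply five independent Poisson samples with these intensities, except with probability at most $2/N$.

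Suppose Lemma 6(i) applies with $(a,k)=(n_j,k_{j-1})$ for some $j$, or Lemma 6(ii) applies with $(a,k)=(n_2,n_1)$. Apply it to the children of every node at that height. All the permutations used belong to $G$, so $E\rho(\hat t,t)\lesssim\epsilon ck_d$. Normalizing gives $R^*\lesssim\epsilon+1/N$. Either hypothesis forces $c\epsilon^2\log m\ge1$, so $1/N\lesssim\epsilon$ and
$$R^*\lesssim\epsilon.\tag{6}$$

If none of these hypotheses holds, then
$$\log n_1<C\epsilon K,\qquad\log n_2<C(1+C)K,\qquad\log n_j<CKk_{j-1}\quad(j\ge3).$$
Thus $\log k_2\lesssim K$, and by induction $k_d\le\exp^{(d-1)}(C_dK)$ for a constant $C_d$. This is impossible if $K=L/(3C_d)$. Hence (6) holds with $\epsilon=(3C_d/(cL))^{1/3}$ whenever this is at most 1. Otherwise use $R^*\le2$.

We turn to the lower bound on $R$. By monotonicity in $N$, we may assume $N\ge m/L$. Now set
$$c=16N/m,\qquad\epsilon=\kappa(cL)^{-1/3},\qquad\sigma=\frac1{\epsilon\sqrt c},\qquad h=\pi/\sigma,$$
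where $\kappa>0$ is a small constant depending on $d$. Then $L^{-1/3}\lesssim\epsilon\le\kappa$ and $\sigma^2=\epsilon L/\kappa^3$.

By the Gilbert–Varshamov bound, for every length $u$ there are at least $e^{u/8}$ binary words at pairwise distance at least $u/4$. We call such a set a *code*.

*The marks.* Let $u=\lceil16L\rceil$ and $b=\sum_{j=1}^u\lceil(1+\epsilon)^j\rceil$. For large $m$, we have $\log b\le17\epsilon L$. With $\kappa$ small, it follows that
$$b\le\sqrt m,\qquad be^{-\sigma^2/32}\to0.\tag{7}$$
Take $n_1=2b$, and call the leaves under a node of height 1 a *bottom block*.

For each word $\beta$ of a code of length $u$, form a vector of $u$ runs followed by $b$ zeros. Run $j$ has length $\lceil(1+\epsilon)^j\rceil$ and constant value $(cb/u)(1+\epsilon)^{\beta_j-j}$. These vectors are nonincreasing and have mass at most $4cb$. They form a family $\mathcal C_1$ of at least $e^{2L}$ vectors at pairwise sorted distance at least $\epsilon cb/4$.

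Given $\mathcal C_{j-1}$, form $n_j=\lfloor|\mathcal C_{j-1}|/2\rfloor$ disjoint pairs of its members. Each word of a code of length $n_j$ selects one member from each pair. Place the selected vectors on the children of a node of height $j$. This defines $\mathcal C_j$.

Given two distinct members of $\mathcal C_j$, at least a quarter of the children of one do not occur in the other. By induction, their distance modulo automorphisms is at least $4^{-j}\epsilon cb$ times their number of bottom blocks. Also by induction, $|\mathcal C_j|\ge(\exp^{(j)}L)^2$ for large $m$.

Since $\exp^{(d-1)}L=m$, there is a first height $j\le d$ at which this construction would exceed $m$ leaves. At that height, instead use $n_j=\lfloor m/k_{j-1}\rfloor$ distinct members of $\mathcal C_{j-1}$. Take all higher branching numbers to be 1. We obtain a tree with $m/2\le k_d\le m$ and a vector $\lambda$ on its leaves. The tree has $A=k_d/(2b)\ge\sqrt m/4$ bottom blocks.

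If $\gamma\in G$ moves $A_\gamma$ bottom blocks, then
$$\|\lambda-\gamma\lambda\|_1\ge4^{-d}\epsilon cbA_\gamma.\tag{8}$$
Indeed, each moved block lies under a unique highest moved node. That node is sent to a sibling, and siblings carry distinct members of the relevant family.

*The prior.* Draw $\beta$ uniformly from a code $\Omega$ of length $A$, with one bit per bottom block. Give the first $b$ bins of each block the intensities $4c+\lambda_i$. Give the other $b$ bins independent intensities $s_i^2$. Here $s_i$ follows the measure of Lemma 7 for that block's bit, with $g$ the density of $\sqrt c+2Z/\sigma$.

By (7), the counts can be simulated from a channel that reveals each bit independently with probability $0.01$. Assign independent fair signs $\chi(\beta)$ to the codewords. Given the revealed bits, $\beta$ is uniform on the $Q$ codewords consistent with them. Averaged over $\chi$, the expected square of the posterior mean of $\chi(\beta)$ is
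$$E\frac1Q\le\frac{E\,2^{\#\text{revealed}}}{|\Omega|}\le(1.01)^Ae^{-A/8}\to0.$$
We can therefore fix $\chi$ so that the sign cannot be guessed with probability above $0.6$.

*Separation.* Choose an interval $I\subset[\sqrt c/2,3\sqrt c/2]$ that contains $[3\sqrt c/4,5\sqrt c/4]$ and has endpoints in $2h\mathbb Z$. The functions
$$\psi(t)=(t-4c)_+,\qquad\varphi(t)=\sqrt c\,\operatorname{dist}(\sqrt t,2h\mathbb Z)\,1\{\sqrt t\in I\}$$
are 1-Lipschitz. On the first $b$ bins of each block, $\psi(t_i)=\lambda_i$ and $\varphi(t_i)=0$. On the others, $\varphi(t_i)$ equals $\pi\epsilon c$ times the block's bit whenever $s_i\in I$.

We have $E(s_i-\sqrt c)^2\lesssim\epsilon^2c$ and $\psi(s_i^2)\le4(s_i-\sqrt c)^2$. So, with probability at least $0.95$, only $O(\epsilon^2m)$ of the $s_i$ lie outside $I$, and $\sum_i\psi(s_i^2)=O(\epsilon^2cm)$.

Take two such outcomes $t,t'$ with distinct codewords, and any $\gamma\in G$. Applying $\psi$ and (8) gives
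$$\|t-\gamma t'\|_1\ge4^{-d}\epsilon cbA_\gamma-O(\epsilon^2cm).$$
Applying $\varphi$ on the unmoved blocks gives
$$\|t-\gamma t'\|_1\ge\pi\epsilon cb(A/4-A_\gamma)-O(\epsilon^3cm).$$
The constants in these error terms do not depend on $\kappa$. Use the first bound if $A_\gamma\ge A/8$, and the second otherwise. Since $Ab\ge m/4$, for small $\kappa$ we obtain $\rho(t,t')\ge\Delta$ with $\Delta\asymp\epsilon cm$.

By Lemma 7, the conditional mean $T_0$ of $\sum_it_i$ does not depend on $\beta$. It satisfies $4N\le T_0\lesssim cm$. The variance is $O(c^2m)=o(\Delta^2)$. Lemma 8 now gives $R\gtrsim\epsilon$. □

*Proof (Corollary 2):* When $N\le m_N$, apply Theorem 1. Along indices with $N>m_N$, the stated condition holds automatically, and using only $m_N$ samples already gives vanishing error. □

*Proof (Proposition 3):* For the upper bound, take $c=N/(10m)$. Lemma 6(i) gives (6) if $\log b\ge C/(c\epsilon^2)$ or $\log a\ge Cb/(c\epsilon^2)$. If the first of these conditions fails, Lemma 6(ii) gives (6) whenever $\log a\ge C(1+C)/(c\epsilon^3)$. These are the three nontrivial terms of the minimum.

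For the lower bound, assume $N\ge20$ by monotonicity, and put $c=4N/m$. Fix a large even integer $B$. Let $\epsilon$ be a sufficiently small constant, depending on $B$, times the stated minimum. Set
$$\sigma=\frac1{\epsilon\sqrt c},\qquad h=\pi/\sigma,\qquad D=\min\{b,\lfloor1/(\pi B\epsilon)\rfloor\}.$$
Choose adjacent intervals $I_1,\ldots,I_D\subset[\sqrt c,3\sqrt c]$, each of length $Bh$ and with endpoints in $2h\mathbb Z$.

We need two separated sets of bit vectors with the same low-order marginals. A Hamming ball of radius $D/10$ in $\{0,1\}^D$ has volume $V<2^{D/2}$. A maximal linear code of distance greater than $D/10$ has at least $2^D/V$ words, so its dual $\Omega_-$ has at most $V$ words. Since $V^2<2^D$, some coset $\Omega_+$ is at distance greater than $D/10$ from $\Omega_-$. Under the uniform law on either set, any $\lfloor D/10\rfloor$ coordinates are independent fair bits.

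Choose one fair sign. For each of the $a$ blocks, independently draw $\beta$ uniformly from the corresponding set $\Omega_\pm$. Divide the block into $D$ groups of nearly equal sizes, in the same way for all blocks. In group $j$, draw $t_i=s_i^2$ independently using Lemma 7 with bit $\beta_j$. Here $g$ is the density of the midpoint of $I_j$ plus $2Z/\sigma$.

The counts can be simulated by revealing each bit with probability $\eta=O(be^{-\sigma^2/32})$. Unless some block reveals more than $D/10$ bits, nothing is learned about the sign. That exception has probability at most $a2^D\eta^{D/10}$. This is below $0.1$ once $\sigma^2$ exceeds a large multiple of $1+\log b+D^{-1}\log a$. Our choice of $\epsilon$ ensures this, because $D^{-1}\lesssim b^{-1}+B\epsilon$.

For separation, consider the map
$$t\mapsto\big(\sqrt c\,\operatorname{dist}(\sqrt t,2h\mathbb Z)\,1\{\sqrt t\in I_j\}\big)_{j\le D}.$$
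It is 1-Lipschitz into $\ell_1$. Sum it over a block. If every $s_i$ lies in its own interval, coordinate $j$ of the sum is $\pi\epsilon c\beta_j$ times the size of group $j$. The sums for any two blocks of opposite signs then differ by at least $\pi\epsilon cb/20$. Each $s_i$ outside its own interval changes a sum by at most $2\pi\epsilon c$.

By Chebyshev's inequality, each $s_i$ leaves its interval with probability $O(B^{-2})$. For $B$ large, at most $m/160$ of them do so, with probability at least $0.95$. Two such outcomes of opposite signs satisfy $\rho(t,t')\ge\Delta=\pi\epsilon cm/40$.

Finally, the total intensity has a mean $T_0$ independent of the bits, with $4N\le T_0\lesssim cm$. Its variance is $O(c^2m)=o(\Delta^2)$, since $\epsilon\gtrsim(\log m)^{-1/2}$. Lemma 8 gives $R\gtrsim\epsilon$. □

The hard functionals above are distances to specially constructed models, and a particular admissible functional may be much easier. The Shannon entropy itself is not Lipschitz in $\ell_1$, and its rate is the one found in [3], [4]. We have not determined the analog of Proposition 3 for each tree of height three or more, nor the dependence of the constants on $d$. The latter would be needed to treat words whose length grows with $m$.
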